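# Limit sampling intervals and decay rates in dynamic self-triggered control with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic self-triggered control (STC) mechanism of Hertneck and Allgöwer (2022) compares a Lyapunov function with the mean of its last $m$ values. The mechanism is known to be stabilizing, but the sampling intervals on which it settles have only been simulated. We analyze them by showing that the moving average is passive in logarithmic coordinates. For constant delays and quadratic Lyapunov functions, the intervals converge for every $m$, provided that the sampled linearization has nonzero eigenvalues of distinct moduli and the mechanism uses sufficiently pessimistic growth bounds. For i.i.d. delays with a bounded density, we treat nonlinear plants of any dimension under nondegeneracy conditions on the linearization. Let $m$ and the assumed growth rate $\Lambda$ tend to infinity in a fixed ratio that does not saturate the mechanism. Then the actual decay rate approaches $\Lambda/(m-1)$, and the intervals concentrate, in time average, at the periods for which periodic sampling has exactly this rate.

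**Keywords:** Self-triggered control, Networked control systems, Passivity, Lyapunov exponents

## 1. Introduction

Event-triggered control (ETC) and self-triggered control (STC) aim to save transmissions in networked control systems. Their guarantees usually consist of stability and a minimum sampling interval. The savings, however, depend on the intervals that occur in the long run, and these may be far above the minimum.

Long-run intervals are best understood for linear systems. Postoyan et al. (2023) and Rajan and Tallapragada (2024) study their convergence for planar plants under static ETC. Gleizer and Mazo (2022) treat linear plants of higher dimension and show that the traffic can be chaotic. Gleizer et al. (2021) use finite abstractions to design linear STC with near-maximal average intervals.

For nonlinear systems, Hertneck and Allgöwer (2021a,b) introduced STC with a dynamic variable that stores past values of a Lyapunov function. Hertneck and Allgöwer (2022) extended it to transmission delays. The intervals converge in the simulation of the latter paper, whereas they keep oscillating in that of Hertneck and Allgöwer (2021a). The analyses above do not cover these mechanisms, and we know of no result that describes their limits.

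In this paper, we ask what determines the long-run behavior of the mechanism of Hertneck and Allgöwer (2022), which we leave unchanged. Our main result is that it acts as a regulator for the decay rate. Take a fall-back Lyapunov estimate with rate $\epsilon_1>0$ and a second estimate with rate $\epsilon_2<0$. The set point is

$$\alpha=\frac{\epsilon_1-\epsilon_2}{m-1},$$

and the mechanism finds the sampling periods at which the true loop decays at this rate. The conservatism of the Lyapunov estimates does not enter these periods. We prove this for random delays and nondegenerate linearizations, in the limit $m\to\infty$ with $\alpha$ fixed at a value that does not saturate the mechanism. For finite $m$, we give rate bounds for unsaturated solutions under arbitrary delays, and a convergence theorem for constant delays under a spectral condition and large $\epsilon_1-\epsilon_2$.

Section 2 recalls the mechanism. Section 3 establishes the passivity property, and Section 4 contains the main results. Section 5 revisits the example of Hertneck and Allgöwer (2022), and Section 6 concludes. The proofs are in the appendix.

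### Notation and definitions

For a sequence $a=(a_k)$, we write $\Delta a_k=a_{k+1}-a_k$ and

$$\|a\|_N=\Big(\sum_{k=k_0}^N a_k^2\Big)^{1/2},\qquad \langle a\rangle=\limsup_{N\to\infty}\frac1N\sum_{k=k_0}^N|a_k|,$$

where $k_0$ is a fixed, sufficiently large index. The mean $\langle\cdot\rangle$ is subadditive and shift invariant. We write $a\vee b=\max\{a,b\}$. The constant $C$ may change from line to line.

## 2. Setup

Consider the plant and controller

$$\dot x=f(x,\hat u),\qquad \hat u(t)=g(x_k)\quad\text{for } t\in[t_k+\tau_k,\,t_{k+1}+\tau_{k+1}),\tag{1}$$

with $x\in\mathbb R^{n_x}$ and $\hat u\in\mathbb R^{n_u}$. The sampling instants are $0=t_0<t_1<\dots$, and the delays satisfy $\tau_k\in[0,\tau_{\rm mad}]$. Before time $\tau_0$ the input is zero. We put $x_k=x(t_k)$, $x_{-1}=0$, $e_k=x_{k-1}-x_k$ and $h_k=t_{k+1}-t_k$.

Let the Lyapunov function $V$, the error function $\tilde W$ and $\lambda\in(0,1)$ satisfy Condition 1 of Hertneck and Allgöwer (2022) on the region $\{V<c_{\mathcal X}\}$. That condition is adapted from Heemels et al. (2010). A *parameter set* $(\epsilon,\gamma_0,\gamma_1,L_0,L_1,\phi_0(0),\phi_1(0))$ enters it only through the flow inequalities

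$$\tfrac{d}{dt}\tilde W\le L_\ell\tilde W+H_\ell,\qquad \tfrac{d}{dt}V\le-\epsilon V-H_\ell^2+\gamma_\ell^2\tilde W^2,\tag{2}$$

where $H_\ell(x,e)\ge0$. Here $\ell=1$ while a packet is in transit, and $\ell=0$ otherwise. (Some formulas of Hertneck and Allgöwer (2022) omit the square on $\tilde W$. We keep it throughout, as in their definition of $U$.) The functions $\omega_\ell=\gamma_\ell\phi_\ell$ solve

$$\dot\omega_\ell=-(2L_\ell+\epsilon)\omega_\ell-\omega_\ell^2-\gamma_\ell^2\tag{3}$$

and must satisfy $\omega_1\ge\omega_0>0$ on $[0,\tau_{\rm mad}]$.

The mechanism uses parameter sets $p=1,\dots,n_p$. Each contributes three numbers:

- the weight $c_p=\omega_{1,p}(0)$;
- the cap $T_p$, the time at which $\omega_{0,p}$ falls below $\lambda^2c_1$;
- the growth rate $\Lambda_p=\epsilon_1-\epsilon_p$.

The first set is the fall-back. It satisfies $\epsilon_1>0$ and $t_{\min}:=T_1\ge\tau_{\rm mad}$. For $p\ge2$ we assume $\Lambda_p>0$ and $t_{\min}<T_p<\infty$. Let $t_{\max}=\max_pT_p$ and $I=[t_{\min},t_{\max}]$.

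With $W(e)=\tilde W(1,e,-e)$ and a window length $m\ge2$, define

$$U_{p,k}=V(x_k)+c_pW^2(e_k),\quad U_k=U_{1,k},\quad K_k=\min\Big\{c_{\mathcal X},\frac1m\sum_{j=0}^{m-1}U_{k-j}\Big\}.$$

The values $U_k\ge0$ with $k<0$ form the initial memory. Algorithm 1 of Hertneck and Allgöwer (2022) is the rule

$$h_k=t_{\min}\vee\max_{p\ge2}\min\Big\{T_p,\ \frac1{\Lambda_p}\log\frac{K_k}{U_{p,k}}\Big\}.\tag{4}$$

Let $\mathcal R=\{x:V(x)+c_1W^2(-x)<c_{\mathcal X}\}$. By their Theorem 1 and its proof, every solution with $x_0\in\mathcal R$ is complete and satisfies

$$U_{k+1}\le e^{-\epsilon_1t_{\min}}\max_{0\le j<m}U_{k-j}.$$

Hence $U_k\to0$ geometrically.

Two of our results need large $\Lambda_p$. This requires no further knowledge of the plant.

**Lemma 1.** *(a) For $p\ge2$, the rate $\Lambda_p$ can be raised to any larger value without changing $c_p$ or $T_p$.*

*(b) For every $T>t_{\min}$ and every sufficiently large $\Lambda$, there is a parameter set with weight $c_1$, cap $T$ and growth rate $\Lambda$.*

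*Proof.* See Appendix A.1.

The following assumption holds throughout.

**Assumption 1.** The maps $f$ and $g$ are $C^1$, with $f(0,0)=0$ and $g(0)=0$. Near the origin, $V(x)/|x|^2$ and $W(e)/|e|$ lie between positive constants.

Let $A,B$ be the Jacobians of $f$ at the origin, and let $F$ be that of $g$. The vector $v_k=(x_k,g(x_{k-1}))\in\mathbb R^q$, where $q=n_x+n_u$, satisfies

$$v_{k+1}=\varphi(v_k,h_k,\tau_k)=\Phi(h_k,\tau_k)v_k+o(|v_k|)\tag{5}$$

uniformly in $h_k$ and $\tau_k$, with

$$\Phi(h,\tau)=\begin{bmatrix}e^{Ah}+\int_\tau^he^{A(h-s)}ds\,BF&\ \int_0^\tau e^{A(h-s)}ds\,B\\ F&0\end{bmatrix}.$$

We call a solution *nontrivial* if $x_0\in\mathcal R$ and $v_k\ne0$ for all $k$. This excludes only solutions from $\mathcal R$ that come to rest at the origin in finite time. Put $\chi=\max_p|\log(c_p/c_1)|$. Every nontrivial solution satisfies, for large $k$,

$$|v_k|^2\le CU_k,\qquad U_{k+1}\le C|v_k|^2,\qquad |\log(U_{p,k}/U_k)|\le\chi.\tag{6}$$

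Our goal is to describe the limit behavior of $h_k$ and the decay rates

$$\alpha^-=\liminf_{k\to\infty}\frac{-\log U_k}{t_k},\qquad\alpha^+=\limsup_{k\to\infty}\frac{-\log U_k}{t_k}.$$

## 3. Passivity of the moving average

Along a nontrivial solution, define the *decrement* $d_k=\log(U_k/U_{k+1})$ and the *margin* $z_k=\log(K_k/U_k)$. For large $k$ we have $z=\mathcal Zd$, where

$$(\mathcal Zd)_k=\log\frac1m\sum_{j=0}^{m-1}\exp(d_{k-1}+\dots+d_{k-j}).$$

The closed loop is thus a feedback interconnection. The window turns decrements into a margin, rule (4) turns the margin into an interval, and the plant turns the interval into a decrement.

The logarithm of a sum of exponentials is 1-Lipschitz in the maximum norm. Hence, for any sequences $d$ and $d'$,

$$|(\mathcal Zd)_k-(\mathcal Zd')_k|\le\max_{j<m}\Big|\sum_{i=1}^j(d_{k-i}-d'_{k-i})\Big|,\qquad|\Delta(\mathcal Zd)_k|\le2\max_{0\le i<m}|d_{k-i}|.\tag{7}$$

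A constant sequence $s$ is mapped to $\zeta_m(s)=\log\frac1m\sum_{j=0}^{m-1}e^{js}$, and

$$0\le(m-1)(s\vee0)-\zeta_m(s)\le\log m.\tag{8}$$

The next result shows that the window is output strictly passive from $d$ to $\Delta z$, with a constant that does not depend on $m$.

**Proposition 1.** *Let $d$ be any bounded sequence and let $z=\mathcal Zd$. There is a bounded sequence $E$ such that*

$$\Delta E_k\le d_k\,\Delta z_k-\tfrac12(\Delta z_k)^2.\tag{9}$$

*Consequently, if $J:\mathbb R\to\mathbb R$ has Lipschitz constant at most $1/2$, then*

$$\|\Delta z\|_N\le4\,\|d-J(z)\|_N+O(1)\qquad\text{as }N\to\infty.\tag{10}$$

*Proof.* See Appendix A.2.

No monotonicity of $J$ is required. This matters because the decrement is in general not monotone in the sampling interval.

The proof borrows the derivation of entropy inequalities for monotone difference schemes from Crandall and Majda (1980), and the integral term of Popov's criterion. The conclusion resembles the theorem of Cooke and Yorke (1973) that bounded solutions of $\dot z(t)=J(z(t))-J(z(t-1))$ converge.

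## 4. Long-run behavior of dynamic STC

### 4.1 General idea and bounds for arbitrary delays

Suppose that the loop has settled at an interval $h$ and a decay rate $\rho>0$. By (8), the margin is about $(m-1)\rho h$. If (4) is not saturated, the margin is also about $\Lambda_ph$. The interval cancels, which suggests $\rho\approx\Lambda_p/(m-1)$. A version of this relation holds even if the loop never settles.

**Theorem 1.** *Consider a nontrivial solution under any delay sequence.*

*(a) If, for some $p\ge2$, we have $h_k<T_p$ for all large $k$, then*

$$\alpha^+\le\frac{2(\Lambda_p+\chi/t_{\min})}{m-1}.$$

*(b) If $h_k>t_{\min}$ and $U_{k+1}\le U_k$ for all large $k$, then*

$$\alpha^-\ge\frac{\min_{p\ge2}\Lambda_p-\chi/t_{\min}}{m-1}.$$

*Proof.* See Appendix A.3.

Thus, for fixed parameter sets, a nontrivial solution either uses $t_{\max}$ infinitely often or decays at a rate $O(1/m)$, however fast the continuous-time loop is.

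### 4.2 Convergence for constant delays

**Assumption 2.** The delay is a constant $\tau$. The maps $f$ and $g$ are $C^2$, the function $V$ is a quadratic form, and $W(e)=\lambda|e|$. For all $h\in I$, the eigenvalues of $\Phi(h,\tau)$ satisfy $|\nu_1(h)|>\dots>|\nu_q(h)|>0$.

The eigenvalues are then real and analytic in $h$, and we can choose analytic unit eigenvectors $s_i(h)$. The first block $\bar x_i(h)$ of $s_i(h)$ is nonzero because $\nu_i(h)\ne0$. Define

$$G_i=-2\log|\nu_i|,\qquad Q_{p,i}=V(\nu_i\bar x_i)+c_pW^2\big((1-\nu_i)\bar x_i\big),\qquad\chi_{p,i}=\log\frac{Q_{p,i}}{Q_{1,i}}.$$

On mode $i$, rule (4) becomes

$$\Theta_i(z,h)=t_{\min}\vee\max_{p\ge2}\min\Big\{T_p,\ \frac{z-\chi_{p,i}(h)}{\Lambda_p}\Big\}.$$

**Theorem 2.** *Let Assumption 2 hold, and fix the weights and caps. There is a $\Lambda^*$, independent of $m$, with the following property. If $\Lambda_p\ge\Lambda^*$ for all $p\ge2$, then for every $m\ge2$ the sampling intervals of every nontrivial solution converge. For some $i\in\{1,\dots,q\}$, the limit $h$ satisfies*

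$$h=\Theta_i\big(\zeta_m(G_i(h)),h\big),\qquad\alpha^-=\alpha^+=G_i(h)/h.\tag{11}$$

*Proof.* See Appendix A.4.

### 4.3 The rate law for random delays

With random delays, no condition on the spectrum of $\Phi$ is needed. Oscillatory modes, crossing modes and destabilizing periods in $I$ are all allowed.

**Assumption 3.**

1. The delays are i.i.d. with a bounded density on $[0,\tau_{\rm mad}]$.
2. $B$ is injective, $F$ is surjective and $A+BF$ is nonsingular. Moreover, $a^*BFb\ne0$ for every left eigenvector $a$ and every right eigenvector $b$ of $A$.
3. For $h\in I$, no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$.

For a single input, the eigenvector condition says that $(A,B)$ is controllable and $(A,F)$ is observable. Item 3 is the usual condition of non-pathological sampling.

Let $M_n(h)=\Phi(h,\tau_{n-1})\cdots\Phi(h,\tau_0)$. Under periodic sampling with period $h$, the squared norm of the linearized state decays at the rate

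$$\rho(h)=-\frac2h\lim_{n\to\infty}\frac1n\,\mathbb E\log\|M_n(h)\|.$$

By Lemma 3 in Appendix A.5, $\rho$ is finite and continuous on $I$.

Fix the weights, the caps and numbers $\alpha_p>0$, and let

$$\Lambda_p=\alpha_p(m-1),\qquad p\ge2.\tag{12}$$

By Lemma 1, such parameter sets exist for all large $m$. Define

$$\Psi(s)=t_{\min}\vee\max_{p\ge2}\min\{T_p,s/\alpha_p\},\qquad Z=\{h\in I:h=\Psi(h\rho(h))\}.$$

The set $Z$ is compact, and it is nonempty by the intermediate value theorem.

**Theorem 3.** *Let Assumption 3 and (12) hold. There are deterministic numbers $\delta_m$, with $\delta_m\to0$ as $m\to\infty$, such that for all large $m$, every $x_0\in\mathcal R\setminus\{0\}$ and every initial memory, almost surely*

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\operatorname{dist}(h_k,Z)\le\delta_m$$

*and*

$$\min_Z\rho-\delta_m\le\alpha^-\le\alpha^+\le\max_Z\rho+\delta_m.$$

*Proof.* See Appendix A.6.

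**Corollary 1.** *In Theorem 3, let $n_p=2$, and let $\alpha=(\epsilon_1-\epsilon_2)/(m-1)$ satisfy $\rho(t_{\max})<\alpha<\rho(t_{\min})$. Then*

$$Z=\{h\in I:\rho(h)=\alpha\}\qquad\text{and}\qquad|\alpha^\pm-\alpha|\le\delta_m\quad\text{almost surely}.$$

*If $Z$ is a single point, it is the largest period in $I$ for which periodic sampling attains the rate $\alpha$.*

*Proof.* Here $\Psi(h\rho(h))$ is the projection of $h\rho(h)/\alpha$ onto $I$. An interior point is fixed exactly if $\rho(h)=\alpha$, and the endpoints are not fixed. The last claim follows from the continuity of $\rho$. ∎

**Remark 1.** The equation $\rho(h)=\alpha$ involves only the linearization, the delay distribution and $\alpha$. The mechanism solves it without being given either of the first two. The corollary also limits what the mechanism achieves: in this regime, its average interval does not asymptotically exceed the best constant period with the same rate.

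**Remark 2.** We do not give explicit values for $\Lambda^*$ or $\delta_m$. Under (12), intervals above $t_{\min}$ need a margin of order $m$, so the transient may be long and the state becomes very small. Our results concern the disturbance-free loop (1) and make no claim under persistent noise.

## 5. Example

Hertneck and Allgöwer (2022) consider

$$\dot x=-x\sin^2(x^2)+\hat u\cos(x^2),\qquad g(x)=-x\cos(x^2),$$

with $\tau_{\rm mad}=0.0004$, a quadratic $V$ and $W(e)=\lambda|e|$. They report a fall-back set with $t_{\min}=0.0123$. For $m=30$ and constant delay, they observe convergence of the intervals to about $0.095$.

Here $A=0$, $B=1$ and $F=-1$, so the linearization is

$$x_{k+1}=(1-h+\tau_k)x_k-\tau_kx_{k-1}.\tag{13}$$

For $\tau_k\equiv0.0004$ and $h\le0.9$, its characteristic roots are positive and distinct. Thus Assumption 2 holds if $t_{\max}\le0.9$, and Theorem 2 gives convergence for every window length once the $\Lambda_p$ are large enough. We do not claim that the parameter sets of the original simulation meet this threshold.

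Now let the delays be i.i.d. with any bounded density. Then Assumption 3 holds. Using Lemma 1(b), add to the fall-back set one set with $T_2=3$ and $\Lambda_2=2(m-1)$. The set point $\alpha=2$ is the decay rate of $V$ under continuous feedback.

By Lemma 3, $\rho$ can be computed from any nonzero initial state of (13). The ratios $r_k=x_k/x_{k-1}$ satisfy $r_{k+1}=1-h+\tau_k(1-1/r_k)$. We distinguish three ranges.

- For $h\le0.5$, the interval $[0.4,1]$ is mapped into $[0.4,1-h]$. Since $1-h<e^{-h}$, we get $\rho(h)>2$.
- For $0.5\le h\le1.27$, we have $e^{-h}-|1-h|>0.01>\tau_{\rm mad}(1+e^h)$. Taking absolute values in (13) gives a growth factor below $e^{-h}$, so $\rho(h)>2$.
- For $1.29\le h\le3$, the set $(-\infty,-0.28]$ is invariant and $0.28>e^{-h}$, so $\rho(h)<2$.

Hence $Z\subset(1.27,1.29)$. By Corollary 1, almost surely every limit point of the average interval is within $\delta_m$ of $[1.27,1.29]$, and the decay rate is within $\delta_m$ of the continuous-time rate. For long windows, two parameter sets therefore give an average interval about 13 times the reported one, and more than 100 times $t_{\min}$.

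## 6. Conclusion

We have shown that the moving average in dynamic STC is a passive element in a feedback loop around the sampling interval. Under Assumption 2 and large growth rates, this makes the intervals converge for every window length. Under Assumption 3, a long and unsaturated window regulates the decay rate to $(\epsilon_1-\epsilon_2)/(m-1)$, which gives a direct meaning to the tuning parameters. Explicit bounds on $\delta_m$ and the effect of disturbances remain open.

## References

Chen, T. and Francis, B. (1995). *Optimal Sampled-Data Control Systems*. Springer.

Cooke, K.L. and Yorke, J.A. (1973). Some equations modelling growth processes and gonorrhea epidemics. *Math. Biosci.*, 16, 75–101.

Crandall, M.G. and Majda, A. (1980). Monotone difference approximations for scalar conservation laws. *Math. Comp.*, 34, 1–21.

Furstenberg, H. and Kesten, H. (1960). Products of random matrices. *Ann. Math. Statist.*, 31, 457–469.

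Furstenberg, H. and Kifer, Y. (1983). Random matrix products and measures on projective spaces. *Israel J. Math.*, 46, 12–32.

Gleizer, G.A., Madnani, K., and Mazo Jr., M. (2021). Self-triggered control for near-maximal average inter-sample time. arXiv:2105.03110.

Gleizer, G.A. and Mazo Jr., M. (2022). Chaos and order in event-triggered control. arXiv:2201.04462.

Heemels, W.P.M.H., Teel, A.R., van de Wouw, N., and Nešić, D. (2010). Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance. *IEEE Trans. Autom. Control*, 55, 1781–1796.

Hertneck, M. and Allgöwer, F. (2021a). Dynamic self-triggered control for nonlinear systems based on hybrid Lyapunov functions. arXiv:2109.06657.

Hertneck, M. and Allgöwer, F. (2021b). Robust dynamic self-triggered control for nonlinear systems using hybrid Lyapunov functions. arXiv:2111.04347.

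Hertneck, M. and Allgöwer, F. (2022). Dynamic self-triggered control for nonlinear systems with delays. arXiv preprint, February 2022.

Postoyan, R., Sanfelice, R.G., and Heemels, W.P.M.H. (2023). Explaining the "mystery" of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems. *IEEE Trans. Autom. Control*, 68.

Rajan, A. and Tallapragada, P. (2024). Asymptotic behavior of inter-event times in planar systems under event-triggered control. *Nonlinear Anal. Hybrid Syst.*

## Appendix A

### A.1 Proof of Lemma 1

The inequalities (2) remain true if $\epsilon$ is decreased, or if $L_\ell$ or $\gamma_\ell$ is increased.

(a) Replace $(\epsilon,L_0,L_1)$ by $(\epsilon-2s,L_0+s,L_1+s)$ with $s>0$. This does not change (3).

(b) In both phases, take $\gamma=\gamma_{0,1}\vee\gamma_{1,1}$, the initial value $\omega_\ell(0)=c_1$ and a common $L$. Then $\omega_0=\omega_1$. With $a=2L+\epsilon$, the cap is

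$$\int_{\lambda^2c_1}^{c_1}\frac{d\omega}{\omega^2+a\omega+\gamma^2},$$

provided that the denominator is positive on the interval of integration. Such $a$ form a half-line, on which the integral decreases continuously from $\infty$ to $0$. Fix $a$ so that the integral equals $T$. Since $T>\tau_{\rm mad}$, we have $\omega_0>0$ on $[0,\tau_{\rm mad}]$.

Now set $\epsilon=\epsilon_1-\Lambda$ and $L=(a-\epsilon)/2$. For large $\Lambda$ we have $L\ge L_{0,1}\vee L_{1,1}$, so (2) holds. ∎

### A.2 Proof of Proposition 1

For a sequence $d$, put

$$Y_k=e^{-d_0-\dots-d_{k-1}},\qquad S_k=\sum_{j=0}^{m-1}Y_{k-j},\qquad\kappa_k(d)=\log\frac{S_k}{S_{k+1}}.$$

Since $(\mathcal Zd)_k=\log(S_k/(mY_k))$, we have

$$\kappa_k(d)=d_k-\Delta(\mathcal Zd)_k.\tag{14}$$

We claim that $\kappa$ preserves order. Let $d\le d'$ termwise, and mark the quantities belonging to $d'$ with a prime. The ratios $Y_j/Y'_j$ are nondecreasing in $j$, and $S_k/S'_k$ is their mean over $k-m<j\le k$ with weights $Y'_j$. Passing from $k$ to $k+1$ adds a largest ratio and removes a smallest one. Hence $S_{k+1}/S'_{k+1}\ge S_k/S'_k$, which means $\kappa_k(d)\le\kappa_k(d')$.

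The map $\kappa$ also fixes constant sequences. Let $|d_k|\le b$ for all $k$, and write $\kappa_k=\kappa_k(d)$. Then $|\kappa_k|\le b$, and for every constant $s$,

$$\kappa_k\vee s\le\kappa_k(d\vee s)=d_k\vee s-\Delta\big(\mathcal Z(d\vee s)\big)_k.$$

Integrate over $s\in[-b,b]$, using $\int_{-b}^b(y\vee s)\,ds=(y+b)^2/2$ for $|y|\le b$. For

$$E_k=\int_{-b}^b\big(\mathcal Z(d\vee s)\big)_k\,ds-bz_k,$$

this and (14) give

$$\Delta E_k\le\tfrac12(d_k^2-\kappa_k^2)=d_k\Delta z_k-\tfrac12(\Delta z_k)^2.$$

Moreover, $|z_k|\le(m-1)b$ and $|E_k|\le3(m-1)b^2$. This proves (9).

Next let $\Pi_k=\int_0^{z_k}J(s)\,ds$. This sequence is bounded, and $\Delta\Pi_k\ge J(z_k)\Delta z_k-\frac14(\Delta z_k)^2$. Therefore

$$\Delta(E-\Pi)_k\le(d_k-J(z_k))\Delta z_k-\tfrac14(\Delta z_k)^2\le2(d_k-J(z_k))^2-\tfrac18(\Delta z_k)^2.$$

Summation gives (10). ∎

### A.3 Proof of Theorem 1

Let $w_k=\log U_k$. All statements below refer to large $k$.

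(a) By (4), (6) and $h_k<T_p$, we have $z_k\le\Lambda_ph_k+\chi$. The inequality of arithmetic and geometric means then gives

$$\frac1m\sum_{j=0}^{m-1}(w_{k-j}-w_k)\le z_k\le(\Lambda_p+\chi/t_{\min})h_k.$$

By (6), $w_{k+1}\le w_k+C$. Telescoping therefore yields $\sum_{k=k_0}^N(w_{k-j}-w_k)\ge-jw_{N-m}-O(1)$. Hence

$$-\frac{m-1}2\,w_{N-m}\le(\Lambda_p+\chi/t_{\min})\,t_{N+1}+O(1).$$

The claim follows because $t_{N+1}-t_{N-m}$ is bounded.

(b) By (4), (6), $h_k>t_{\min}$ and the monotonicity of $U_k$,

$$\Big(\min_{p\ge2}\Lambda_p-\chi/t_{\min}\Big)h_k\le z_k\le w_{k-m+1}-w_k.$$

The sum of the right-hand side up to $N$ is at most $-(m-1)w_N+O(1)$. Divide by $t_N$. ∎

### A.4 Proof of Theorem 2

Let $\Lambda=\min_{p\ge2}\Lambda_p\ge1$. Pointwise estimates hold for large $k$, with constants that are independent of $m$, the $\Lambda_p$ and the solution. In estimates of $\|\cdot\|_N$, the term $O(1)$ is bounded in $N$ but may depend on all of these.

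*Step 1: the solution follows one mode.* Since $\Phi(h,\tau)$ is invertible on $I$, (5) and (6) show that $U_k$, $|v_k|^2$ and $|v_{k+1}|^2$ are comparable. Thus $|d_k|\le C$. By (7), (4) and (6), it follows that $|\Delta h_k|\le C/\Lambda$.

Write $v_k=\sum_jy_{k,j}s_j(h_k)$ and $\sigma_k=|\Delta h_k|+|v_k|$. The remainder in (5) is now quadratic, so

$$y_{k+1,j}=\nu_j(h_k)y_{k,j}+O\big(\sigma_k\max_l|y_{k,l}|\big).\tag{15}$$

Let $i_k$ be the smallest index $j$ that maximizes $|y_{k,j}|$. If $\Lambda$ is large, (15) and the gaps between the $|\nu_j|$ give $|y_{k+1,j}|<|y_{k+1,i_k}|$ for all $j>i_k$. So $i_k$ is eventually nonincreasing, and hence eventually equal to some $i$.

The ratios $r_{k,j}=y_{k,j}/y_{k,i}\in[-1,1]$ then satisfy

$$r_{k+1,j}=\frac{\nu_j(h_k)}{\nu_i(h_k)}\,r_{k,j}+O(\sigma_k).$$

This recursion is a uniform contraction forward in time for $j>i$, and backward in time for $j<i$. In both cases $\|r_{\cdot,j}\|_N\le C\|\sigma\|_N+O(1)$.

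Put $r_k=\sum_{j\ne i}|r_{k,j}|$ and $\beta_k=r_k+r_{k-1}+\sigma_k+\sigma_{k-1}$. Since $v_k\to0$ geometrically,

$$\|\beta\|_N\le C\|\Delta h\|_N+O(1).\tag{16}$$

*Step 2: reduction to a scalar loop.* We have $U_{p,k+1}/y_{k,i}^2=Q_{p,i}(h_k)+O(r_k+\sigma_k)$. Both the left side and $Q_{p,i}$ stay in a fixed compact subset of $(0,\infty)$. Taking logarithms and using (15) and (4), we obtain

$$d_k=G_i(h_k)+O(\beta_k),\qquad h_k=\Theta_i(z_k,h_k)+O(\beta_k/\Lambda).\tag{17}$$

For large $\Lambda$, the map $\Theta_i(z,\cdot):I\to I$ has Lipschitz constant at most $1/2$. Its fixed point $H(z)$ is $2/\Lambda$-Lipschitz in $z$, and (17) gives

$$h_k=H(z_k)+O(\beta_k/\Lambda),\qquad d_k=G_i(H(z_k))+O(\beta_k).$$

*Step 3: passivity.* For large $\Lambda$, Proposition 1 applies with $J=G_i\circ H$ and gives $\|\Delta z\|_N\le C\|\beta\|_N+O(1)$. With (16),

$$\|\Delta h\|_N\le\frac C\Lambda\big(\|\Delta z\|_N+\|\beta\|_N\big)+O(1)\le\frac C\Lambda\|\Delta h\|_N+O(1).$$

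If $\Lambda\ge2C$, then $\Delta h$ and $\beta$ are square summable, and so tend to zero. By (17) and (7), $z_k-\zeta_m(G_i(h_k))\to0$. Hence every limit point of $h_k$ solves the first equation in (11). Since $\Delta h_k\to0$, the limit points form an interval.

*Step 4: the interval is a point.* Otherwise, for some $p\ge2$, the equation

$$\zeta_m(G_i(h))=\Lambda_ph+\chi_{p,i}(h)\tag{18}$$

has infinitely many solutions in $I$. By analyticity, it then holds on all of $I$. We show that this is impossible for large $\Lambda_p$, whatever $m$ is.

Suppose that (18) holds on $I$ along a sequence of pairs $(m,\Lambda_p)$ with $\Lambda_p\to\infty$ and with $i,p$ fixed. Then $G_i>0$ on $I$ and $m\to\infty$. Summing the geometric series gives

$$\zeta_m(G_i(h))=(m-1)G_i(h)-\log m+O(1).$$

Divide (18) by $h$ and subtract its values at the two endpoints of $I$. This gives

$$(m-1)\Big(\frac{G_i(t_{\min})}{t_{\min}}-\frac{G_i(t_{\max})}{t_{\max}}\Big)=\Big(\frac1{t_{\min}}-\frac1{t_{\max}}\Big)\log m+O(1),$$

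which is impossible as $m\to\infty$.

After enlarging $\Lambda^*$, the intervals therefore converge to some $h$. By (17), $d_k\to G_i(h)$, which gives the decay rate. ∎

### A.5 Two lemmas on random delays

Assumption 3 holds from here on. The first lemma shows that very large decrements are unlikely.

**Lemma 2.** *There are $r_0,C>0$ such that, for $0<|v|\le r_0$, $h\in I$ and $s>0$,*

$$|\varphi(v,h,\tau_0)|\le C|v|,\qquad\mathbb P\big(|\varphi(v,h,\tau_0)|\le s|v|\big)\le Cs.$$

*The same holds for $\Phi(h,\tau_0)v$ and all $v\ne0$. In particular, $\log(|\varphi(v,h,\tau_0)|/|v|)$ and $\log(|\Phi(h,\tau_0)v|/|v|)$ have uniformly bounded fourth moments.*

*Proof.* The first bound follows from (5). For the second, write $v=(x,u)$.

On the subspace $u=Fx$, every $\Phi(h,\tau)$ is injective. Indeed, $\Phi v=0$ gives $Fx=0$, and then $e^{Ah}x=0$. By compactness, there are $\theta,c>0$ such that $|\Phi v|\ge2c|v|$ whenever $|u-Fx|\le\theta|v|$. For small $v$ in this cone we have $|\varphi|\ge c|v|$, and the claim follows.

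Now let $|u-Fx|>\theta|v|$. Denote by $\psi_t(x,u)$ the flow of (1) under the constant input $u$, and put $y=\psi_\tau(x,u)$. The first block of $\varphi$ is $x^+=\psi_{h-\tau}(y,g(x))$, and

$$\partial_\tau x^+=D_x\psi_{h-\tau}(y,g(x))\big[f(y,u)-f(y,g(x))\big]=e^{A(h-\tau)}B(u-Fx)+o(|v|).$$

Since $B$ is injective, the leading term has norm at least $2c'|v|$ for some $c'>0$. It is also $C|v|$-Lipschitz in $\tau$. Hence $[0,\tau_{\rm mad}]$ splits into a fixed number of intervals with the following property: on each, for small $v$, the component of $x^+$ along some unit vector has derivative at least $c'|v|$. On each such interval, the set where $|x^+|\le s|v|$ has measure at most $2s/c'$. The bounded density gives the claim.

The statement for $\Phi$ is the special case of a linear loop, extended to all $v$ by homogeneity. ∎

Results like the next lemma are classical for invertible matrices (Furstenberg and Kifer, 1983). We give a direct proof because $\Phi$ may be singular.

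**Lemma 3.** *The function $G(h)=h\rho(h)$ is finite and continuous on $I$. With $X_n(h,v)=-2\log|M_n(h)v|$,*

$$\sup_{h\in I,\ |v|=1}\mathbb E\,\big|X_n(h,v)/n-G(h)\big|\to0\qquad\text{as }n\to\infty.$$

*Proof. Step 1: spanning.* Fix $h$ and $v\ne0$. Let $\mathcal S_j$ be the span of the vectors $M_j(h)v$ over all real $\tau_0,\dots,\tau_{j-1}$. We show that $\mathcal S_r=\mathbb R^q$ for $r=n_x+3$.

Let $\mathcal L_j$ be the largest $A$-invariant subspace with $\mathcal L_j\times\{0\}\subseteq\mathcal S_j$. Since $\partial_\tau\Phi(h,\tau)(x,u)=(e^{A(h-\tau)}B(u-Fx),0)$, we have

$$(x,u)\in\mathcal S_j\ \Longrightarrow\ B(u-Fx)\in\mathcal L_{j+1}.\tag{19}$$

Suppose that $\mathcal L_1=\dots=\mathcal L_{n_x+1}=\{0\}$. Along any trajectory $(x_j,u_{j-1})=M_j(h)v$, (19) gives $u_{j-1}=Fx_j=u_j$ for $0\le j\le n_x$. The input is thus constant, so

$$Fe^{Ahj}(x_1-x_0)=F(x_{j+1}-x_j)=0\qquad\text{for }0\le j<n_x.$$

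The pair $(A,F)$ is observable by item 2 of Assumption 3. Non-pathological sampling preserves observability (Chen and Francis, 1995, Section 3.2). Hence

$$0=x_1-x_0=\int_0^he^{As}ds\,(A+BF)x_0.$$

The integral is nonsingular, because an eigenvalue $2\pi\mathrm il/h\ne0$ of $A$ with integer $l$ would, with its conjugate, violate item 3. So $x_0=0$ and $u_{-1}=0$, contradicting $v\ne0$.

Next, suppose that $\mathcal L_j\ne\{0\}$. Its complexification contains a right eigenvector $b$ of $A$, and $BF\mathcal L_j\subseteq\mathcal L_{j+1}$ by (19). If $\mathcal L_{j+1}$ were proper, a left eigenvector $a$ would annihilate it, giving $a^*BFb=0$. Therefore $\mathcal L_j=\mathbb R^{n_x}$ for all $j\ge n_x+2$.

Thus $\mathcal S_r$ contains $\mathbb R^{n_x}\times\{0\}$ and all vectors $\Phi(h,\tau)(x,0)$. Their last block $Fx$ is arbitrary, so $\mathcal S_r=\mathbb R^q$.

*Step 2: fixed $h$.* For unit vectors $b$ and $v$, Step 1 shows that $b^\top M_r(h)v$ is a nonzero analytic function of the delays. It therefore vanishes with probability zero. Compactness of the spheres and the reverse Fatou lemma give

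$$\sup_{|b|=|v|=1}\mathbb P\big(|b^\top M_r(h)v|\le s\big)\to0\qquad\text{as }s\to0.\tag{20}$$

Write $M_n=M'M_r$. The factor $M'$ is independent of $M_r$ and is distributed as $M_{n-r}$. If $b$ is a top right singular vector of $M'$, then

$$\|M'\|\,|b^\top M_rv|\le|M_nv|\le\|M_n\|.$$

For products of bounded i.i.d. matrices, $\frac1n\log\|M_n\|$ converges almost surely to $\lim\frac1n\mathbb E\log\|M_n\|$ (Furstenberg and Kesten, 1960). By Lemma 2, $X_n/n$ is bounded in $L^2$, uniformly in $n$, $h$ and $v$. Hence this limit is finite. With (20), we get $X_n/n\to G(h)$ in probability, uniformly in $v$. By the $L^2$ bound, the convergence also holds in $L^1$.

*Step 3: uniformity in $h$.* Fix $h_0\in I$ and $\delta>0$. Choose $n_0$ such that

$$\sup_{|v|=1}\mathbb E|X_{n_0}(h,v)-n_0G(h_0)|<n_0\delta\tag{21}$$

at $h=h_0$. The map $(h,v)\mapsto X_{n_0}(h,v)$ is continuous into $L^1$, by almost sure continuity at each point and the $L^2$ bound. So (21) holds for all $h$ near $h_0$.

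Split a product of length $n$ into blocks of length $n_0$ and a remainder, and condition each block on the earlier ones. For these $h$, this gives

$$\sup_{|v|=1}\mathbb E|X_n(h,v)/n-G(h_0)|\le\delta+Cn_0/n.$$

By Step 2, $|G(h)-G(h_0)|\le\delta$. So $G$ is continuous, and a finite cover of $I$ gives the uniform convergence. ∎

### A.6 Proof of Theorem 3

Let $\mu=m-1$, and let $\mathcal F_k$ be generated by $\tau_0,\dots,\tau_{k-1}$. Then $t_k$, $v_k$ and $h_k$ are $\mathcal F_k$-measurable. All statements hold almost surely. The constants $C$ are deterministic and independent of $m$ and the initial data. The symbol $o(1)$ denotes a deterministic bound, independent of the initial data, that tends to zero as $m\to\infty$.

We use two elementary facts. First, the Cauchy–Schwarz inequality gives

$$\Big\langle\max_{|i|\le l}|a_{k+i}|\Big\rangle\le\sqrt{(2l+1)\langle a^2\rangle}.\tag{22}$$

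Second, for $I$-valued sequences,

$$\langle h-h'\rangle=o(1)\ \Longrightarrow\ \langle G(h)-G(h')\rangle=o(1),\tag{23}$$

because $|G(s)-G(s')|\le\delta+C_\delta|s-s'|$ for every $\delta>0$.

*Step 0: the solution is nontrivial.* Under a constant input, a solution that starts away from zero can vanish only at isolated times. Since $\tau_k$ has a density and is independent of $\mathcal F_k$, induction gives $x(t_k+\tau_k)\ne0$ for all $k$. But $v_{k+1}=0$ would force $x(t_k+\tau_k)=0$, by backward uniqueness under zero input.

*Step 1: the intervals vary slowly.* Let $\xi_k=2\log(|v_k|/|v_{k+1}|)$. On the event $|v_k|\le r_0$, Lemma 2 gives $\mathbb E[\xi_k^4\mid\mathcal F_k]\le C$. Center $\xi_k^2\,1_{\{|v_k|\le r_0\}}$ by its conditional mean and apply the strong law for martingale differences with bounded variances. Since $v_k\to0$, this gives $\langle\xi^2\rangle\le C$.

By (6), for large $k$,

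$$\big|\log U_k-2\log|v_k|\big|\le C+|\xi_{k-1}|.\tag{24}$$

Hence $\langle d^2\rangle\le C$. Moreover, (4), (6) and (12) give

$$|h_k-\Psi(z_k/\mu)|\le C/\mu.\tag{25}$$

Since $\Psi$ is Lipschitz, (7) and (22) yield $\langle\Delta h\rangle\le Cm^{-1/2}$.

*Step 2: averaging.* Fix $\delta\in(0,1)$. By Lemma 3, choose $n$ such that

$$\mathbb P\big(|X_n(h,v)/n-G(h)|>\delta\big)\le\delta$$

for all $h\in I$ and $|v|=1$. Let $\mathcal B_k$ be this exceptional event for $h=h_k$, $v=v_k/|v_k|$ and the delays $\tau_k,\dots,\tau_{k+n-1}$. Then $\mathcal B_k\in\mathcal F_{k+n}$ and $\mathbb P(\mathcal B_k\mid\mathcal F_k)\le\delta$. The martingale strong law, applied on each residue class modulo $n$, gives $\langle1_{\mathcal B_k}\rangle\le\delta$.

Define

$$\hat d_k=G(h_k),\qquad a_k=\xi_k-\hat d_k,\qquad\bar a_k=\frac1n\sum_{l=0}^{n-1}a_{k+l}.$$

Outside $\mathcal B_k$, the matrix product with frozen period $h_k$ maps $v_k/|v_k|$ to a vector of norm at least $e^{-n(\max G+\delta)/2}$. By (5) and continuity, there is therefore a $\theta=\theta(n,\delta)>0$ with the following property. If $\mathcal B_k$ does not occur, $|v_k|\le\theta$, and $|h_{k+l}-h_k|\le\theta$ for $0\le l<n$, then $|\bar a_k|\le2\delta$.

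The last condition fails on a set of indices of upper density at most $n\langle\Delta h\rangle/\theta$. By Step 1, this is at most $\delta$ for large $m$. Applying Cauchy–Schwarz on the exceptional indices gives

$$\langle\bar a\rangle\le2\delta+\sqrt{2\delta\langle a^2\rangle}\le C\sqrt\delta,\tag{26}$$

where $C$ does not depend on $n$ or $\delta$.

The sums of $a$ and $\bar a$ over an interval of indices differ by at most $2n\max|a_k|$, with the maximum taken over that interval extended by $n$. Put $\hat z=\mathcal Z\hat d$. By (7) and (24),

$$|z_k-\hat z_k|\le\sum_{i=1}^{\mu}|\bar a_{k-i}|+Cn\Big(1+\max_{|i|\le m+n}|\xi_{k+i}|\Big).$$

So (22) and (26) give $\langle z-\hat z\rangle\le C\mu\sqrt\delta+Cn\sqrt{m+n}$. The same comparison applies over $0\le k<N$, where the boundary terms are $O(\sqrt N)$ because $\langle\xi^2\rangle<\infty$. As $\delta$ was arbitrary, we obtain

$$\frac{\langle z-\hat z\rangle}{\mu}=o(1),\qquad\limsup_{N\to\infty}\frac1N\Big|\log U_N+\sum_{k<N}h_k\rho(h_k)\Big|=o(1).\tag{27}$$

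*Step 3: passivity.* Let $\hat h_k=\Psi(\hat z_k/\mu)$. By (25) and (27), $\langle h-\hat h\rangle=o(1)$.

Given $\delta>0$, choose a Lipschitz function $G_\delta$ with $|G-G_\delta|\le\delta$ on $I$. For large $m$, the function $J(s)=G_\delta(\Psi(s/\mu))$ has Lipschitz constant at most $1/2$. By (23) and the boundedness of $G$,

$$\big\langle(\hat d-J(\hat z))^2\big\rangle\le2\delta^2+o(1).$$

The sequence $\hat d$ is bounded, so Proposition 1 gives $\langle(\Delta\hat z)^2\rangle\le32\delta^2+o(1)$. As $\delta$ was arbitrary, $\langle\Delta\hat z\rangle=o(1)$.

*Step 4: conclusion.* Uniformly in $1\le i\le\mu$,

$$\langle\hat h_{k-i}-\hat h_k\rangle\le C\,\frac i\mu\,\langle\Delta\hat z\rangle=o(1).$$

So the intervals are nearly constant over a whole window. With $\langle h-\hat h\rangle=o(1)$ and (23), we get $\langle\hat d_{k-i}-\hat d_k\rangle=o(1)$, uniformly in $i$. By (7) and (8),

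$$\Big|\frac{\hat z_k}\mu-(\hat d_k\vee0)\Big|\le\frac1\mu\sum_{i=1}^\mu|\hat d_{k-i}-\hat d_k|+\frac{\log m}\mu.$$

Since $\Psi(s\vee0)=\Psi(s)$, it follows that $\langle h-\Psi(G(h))\rangle=o(1)$.

The continuous function $s\mapsto|s-\Psi(G(s))|$ vanishes on the compact interval $I$ exactly at the points of $Z$. Hence $\langle\operatorname{dist}(h,Z)\rangle=o(1)$, which is the first claim.

Finally, for every $\delta>0$ there is a $C_\delta$ such that $\rho(s)$ lies within $\delta+C_\delta\operatorname{dist}(s,Z)$ of $[\min_Z\rho,\max_Z\rho]$ for all $s\in I$. Insert this into the second relation in (27) and divide by $t_N=\sum_{k<N}h_k\ge Nt_{\min}$. This gives the bounds on $\alpha^\pm$. ∎
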